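\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prb}{\mathsf{Pr}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\operatorname{poly}}

\title{Playing to Win the Ballot Stuffing Game:\\ Approximate Equilibria for the Probability of Victory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Ballot Stuffing Game, a party $P_1$ spreads fraudulent votes over $J$ booths at convex cost, and an authority $P_A$ cancels those votes at $K$ booths. The payoff is the probability that $P_1$ wins. Shah, Nair, Manjunath and Mandayam found a Nash equilibrium of the plebiscite with this payoff replaced by the expected number of surviving votes. Their stuffing strategy can guarantee a win probability near $0$ in a game whose value is near $1$. We treat the win probability itself. If it is an $L$-Lipschitz function of the surviving votes and reaches $1-\varepsilon/2$ at $T$ votes, we compute an $\varepsilon$-Nash equilibrium in time $f((1+LT)/\varepsilon)\poly(J)$, with $f$ doubly exponential. This holds for all convex costs, all budgets and all $K$. Computing the value exactly is \#P-hard, already for piecewise linear costs and a uniformly distributed margin. For a parliamentary election with independent seats, we construct an $O((1+d)/s)$-Nash equilibrium. Here $s$ is the standard deviation of the honest seat total, in units of the largest seat weight, and $P_1$ trails by at most $d$ standard deviations.
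\end{abstract}

\section{Introduction}

In a Colonel Blotto game, two players divide their resources among several battlefields. When the payoff is a sum over the battlefields, a mixed strategy matters only through its marginals, and much of the theory rests on this fact. Elections do not have such payoffs. A contestant wants to win, and the probability of winning is a nonlinear function of the votes or seats gained.

We study this difficulty in the \emph{Ballot Stuffing Game} of Shah, Nair, Manjunath and Mandayam \cite{SNMM}. A party $P_1$ pays to stuff votes at $J$ booths, while the Election Commission $P_A$ simultaneously sends inspectors to $K$ of them. The game is defined with the win probability as its payoff. The main theorem of \cite{SNMM} gives an equilibrium of the plebiscite in which $P_1$ does not randomize, and it is proved for the \emph{expected number of surviving votes}. The two payoffs are monotonically related for pure strategies, but they rank mixed strategies differently. A party that is behind may do much better by gambling. For parliamentary elections, \cite{SNMM} gives a relaxation without an error bound and leaves the win probability game as future work.

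Our results all concern the win probability.
\begin{itemize}
\item We give a condition under which the profile of \cite{SNMM} is an exact equilibrium. Without the condition, its guarantee can fall short of the value by nearly $1$ (Proposition~\ref{prop:env}).
\item Our main result is an efficient polynomial-time approximation scheme for the equilibrium of the plebiscite (Theorem~\ref{thm:main}). It needs the win probability to be Lipschitz on the scale at which it approaches $1$. It allows any convex costs, any budget and any $K$. The dependence on the accuracy and on the Lipschitz parameter is doubly exponential.
\item The exact value is \#P-hard to compute for piecewise linear convex costs (Theorem~\ref{thm:hard}). Thus an efficient exact solution cannot be expected in this generality.
\item For parliamentary elections with independent seats, we construct an approximate equilibrium without assuming convex costs (Theorem~\ref{thm:parl}). Its error is $O(J^{-1/2})$ when the seats have equal weights, a constant fraction of them are contested, and the prior probability of victory is bounded below.
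\end{itemize}

Blotto games with additive payoffs are analyzed in \cite{Rob}, and algorithms for them appear in \cite{Ahm,BG}. Behnezhad et al.\ \cite{Beh18} studied the probability of reaching a target payoff in Blotto and auditing games and gave approximation algorithms. The approximation schemes of \cite{Beh19} for this objective compete with strategies of constant support size. Yin et al.\ \cite{Yin} study the protection of elections against the deletion of voter groups. With identical linear costs and a deterministic margin, the plebiscite is the accumulation game of Kikuta and Ruckle, whose optimal strategies are the subject of Ruckle's conjecture \cite{AFK}. Approximation schemes for threshold probabilities with a single decision maker appear in \cite{LY,DDDMS}. Rounding items into boundedly many classes and separating large from small contributions are standard devices; see \cite{Beh19,LY}. The additional difficulty here is that both players mix over exponentially many actions, while costs and inspection probabilities range over arbitrarily many scales.

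\section{Model and Notation}

There are $J$ booths and $K$ inspectors, with $1\le K<J$. Put $n=J-K$. We describe an action of $P_A$ by the set $R\subset[J]$ of the $n$ booths that are \emph{not} inspected. For a vector $z$ and a set $R$, write $z(R)=\sum_{j\in R}z_j$.

Stuffing $x$ votes at booth $j$ costs $g_j(x)$. Except in Section~\ref{sec:parl}, each $g_j:\R_+\to\R_+$ is convex and nondecreasing, with $g_j(0)=0$. A vector $z\in\R_+^J$ is \emph{feasible} if $\sum_jg_j(z_j)\le G$, where $G>0$ is the budget.

Let $X_j$ be the random honest margin of $P_1$ at booth $j$, and let $X=\sum_jX_j$. In the Plebiscite model, $P_1$ wins with probability
\[
\phi(z,R)=F(z(R)),\qquad F(x):=\Prb(X+x>0).
\]
In the Parliamentary model, booth $j$ has weight $w_j>0$, the total weight is $W$, and
\[
\phi(z,R)=\Prb\Big(\sum_jw_j\one\{X_j+z_j\one\{j\in R\}>0\}>W/2\Big).
\]
We write $\phi(0)$ for the probability of winning without stuffing, and $\Phi$ for the standard normal distribution function.

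\subsection{The Ballot Stuffing Game}

$P_1$ maximizes $\phi$ and $P_A$ minimizes it. The game has a value $v$, because $P_A$ has finitely many actions and $\phi$ is bounded.

\begin{definition}
Let $\mu$ be a distribution on feasible vectors and $q$ a distribution on $n$-subsets of $[J]$. The \emph{gap} of $(\mu,q)$ is
\[
\sup_{z\text{ feasible}}\E_{R\sim q}\,\phi(z,R)-\min_R\E_{z\sim\mu}\,\phi(z,R).
\]
The pair is an \emph{$\varepsilon$-Nash equilibrium} if its gap is at most $\varepsilon$.
\end{definition}

In our algorithm, an arithmetic operation, a comparison, or an evaluation of $F$ or $g_j$ takes unit time. A mixed strategy is output as a sampling procedure. The hardness result uses the ordinary binary encoding.

\section{Plebiscite Model}

\subsection{The vote-count equilibrium}

For strictly convex, differentiable, increasing costs, the proof of \cite[Theorem 2]{SNMM} gives a feasible $z^*$, a distribution $q^*$ and a number $U^*$ such that
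\begin{equation}\label{eq:source}
z^*(R)\ge U^*\ \text{ for all }R,\qquad \E_{q^*}z(R)\le U^*\ \text{ for all feasible }z.
\end{equation}
The win probability guaranteed by $z^*$ is therefore exactly $F(U^*)$. Let $\widehat F$ be the least concave majorant of $F$ on $\R_+$.

\begin{proposition}\label{prop:env}
For such costs, $F(U^*)\le v\le\widehat F(U^*)$. If $F(U^*)=\widehat F(U^*)$, then $(z^*,q^*)$ is a Nash equilibrium. Conversely, for every $F$ and every $U>0$, there are instances with $U^*=U$ whose values are arbitrarily close to $\widehat F(U)$.
\end{proposition}

The proof is in the Appendix. If $X$ is normal with mean $-D$ and variance $1$, and $U=D-\sqrt D$, then as $D\to\infty$,
\[
F(U)=\Phi(-\sqrt D)\to0,\qquad \widehat F(U)\ge\frac{D-\sqrt D}{D+\sqrt D}\,\Phi(\sqrt D)\to1 .
\]
So the guarantee of $z^*$ can be near $0$ when the value is near $1$.

\subsection{Nash equilibrium under the Plebiscite model}

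Our main result does not require $F$ to meet its concave majorant.

\begin{theorem}[\textbf{Equilibrium for the Win Probability}]\label{thm:main}
Let $\varepsilon\in(0,1)$. Suppose we are given $L,T>0$ such that $F$ is $L$-Lipschitz on $[0,T]$ and $F(T)\ge1-\varepsilon/2$. Put $\Lambda=(1+LT)/\varepsilon$. For all convex costs, all $G$ and all $K$, an $\varepsilon$-Nash equilibrium of the plebiscite, and its value to within $\varepsilon$, can be computed deterministically in time
\[
2^{2^{\poly(\Lambda)}}\cdot\poly(J).
\]
Both strategies can be sampled within the same expected time. The two polynomials are absolute.
\end{theorem}

The theorem is proved in Section~\ref{sec:algo}. It has two immediate consequences.

\begin{corollary}\label{cor}
Each of the following can be computed in time $2^{2^{\poly(1/\varepsilon)}}\poly(J)$.
\begin{enumerate}
\item[(a)] An $\varepsilon$-Nash equilibrium, if $X$ has a given nondegenerate normal law and $\phi(0)\ge e^{-1/\varepsilon}$.
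\item[(b)] For any law of $X$, and a given $T>0$ with $F(T)\ge1-\varepsilon/2$, strategies $\mu,q$ such that
\[
\sup_z\E_qF(z(R))\le\min_R\E_\mu F(z(R)+\varepsilon T)+\varepsilon .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $X$ have mean $-D$ and variance $\sigma^2$. The normal tail bound gives $D\le\sigma\sqrt{2/\varepsilon}$. Take $L=1/\sigma$ and $T=\sigma\big(\sqrt{2/\varepsilon}+\sqrt{2\ln(2/\varepsilon)}\big)$.

(b) Put $h=\varepsilon T/2$. Let $F^+$ interpolate linearly between the values $F^+(ih)=F((i+1)h)$, $i=0,1,\dots$. Then $F^+$ is nondecreasing and $1/h$-Lipschitz, and $F(x)\le F^+(x)\le F(x+\varepsilon T)$. Apply Theorem~\ref{thm:main} to $F^+$.
\end{proof}

Part (a) covers the Gaussian model used in \cite{SNMM}. Part (b) includes accumulation games with unequal convex costs, at the price of a slack of $\varepsilon T$ in the threshold. The next result, proved in the Appendix, explains why we approximate.

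\begin{theorem}[\textbf{Hardness of the Exact Value}]\label{thm:hard}
Computing the value of the plebiscite is \#P-hard under polynomial-time Turing reductions. This holds even if every $g_j$ is convex with at most three linear pieces and $X$ is uniform on an interval, with $F(T)=1$ and $LT=2$.
\end{theorem}

\section{Algorithm for computing an equilibrium}\label{sec:algo}

We reduce the plebiscite to a matrix game whose size depends only on $\Lambda$. The lemmas of this section are proved in the Appendix.

\subsection{Normalization and a reference level}

Let $1/\eta$ be the least integer exceeding both $52\Lambda$ and a sufficiently large absolute constant. Rescale so that $G=T=1$, and replace $F(x)$ by $F(\min(x,1))$. Undoing this replacement increases a gap by at most $\varepsilon/2$. Then divide the payoffs by $\varepsilon\Lambda$. It now suffices to achieve gap $26\eta$ when $F$ is nondecreasing, $1$-Lipschitz and constant on $[1,\infty)$. Such an $F$ varies by at most $1$ and satisfies
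\begin{equation}\label{eq:scale}
F((1-\lambda)x)\ge F(x)-\lambda\qquad(x\ge0,\ 0\le\lambda\le1).
\end{equation}
Truncating the coordinates of $z$ at $1$ does not change any payoff.

Next, interpolate $g_j$ linearly between the multiples of $\eta/J$ in $[0,1]$, continue the last piece beyond $1$, and add $\eta x/J+(x-1)^+$. A vector feasible for the new costs is, after truncation at $1$, feasible for the old ones. Conversely, take a vector feasible for the old costs, truncate it, round it down to the grid, and multiply it by $1-\eta$. The result is feasible for the new costs and loses at most $2\eta$ against every $R$. So it suffices to achieve gap $24\eta$ for the new costs, which we again call $g_j$. They are convex, piecewise linear and strictly increasing, and $g_j(x)\ge x/2$ for $x\ge2$.

The continuous piecewise linear function $\tau\mapsto\sum_j\min(\tau,2g_j(\tau))-n\tau$ is $0$ at $0$ and $K/\eta$ at $1/\eta$. Choose $\tau>0$ at which it equals $1/\eta$, and define
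\[
r_j=\min\Big(1,\frac{2g_j(\tau)}{\tau}\Big),\qquad A=\{j:r_j<1\},\qquad N=\frac1{\eta^2\tau}.
\]
By the choice of $\tau$ and by convexity,
\begin{equation}\label{eq:ref}
\sum_jr_j=n+\frac1{\eta\tau},\qquad g_j(\tau)=\frac{r_j\tau}2\ \ (j\in A),\qquad g_j(x)\ge\frac{r_jx}2\ \ (j\in[J],\ x\ge\tau).
\end{equation}
The $r_j$ are modelled on the non-inspection probabilities of \cite{SNMM}. They use average costs instead of marginal costs, and they hold $1/(\eta\tau)$ inspectors in reserve. Call an $n$-set $R$ \emph{admissible} if $|R\cap A|\le N$.

\begin{lemma}\label{lem:ref}
Either we can find, in time $\poly(J/\eta)$, a feasible $z$ with $z(R)\ge1$ for every $R$, or all of the following hold.
\begin{enumerate}
\item[(a)] Every feasible $z$ satisfies $r\cdot z\le2+2/\eta$.
\item[(b)] The vector $\eta\tau\one_A$ is feasible.
\item[(c)] Admissible sets exist, and each of them omits at most $2N$ booths of $A^c$.
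\end{enumerate}
\end{lemma}

In the first case $z$, together with any $R$, has gap $0$. We assume the second case from now on.

\subsection{Classes of booths}

Set
\[
Q=\eta^{-6},\qquad\delta=\eta^8,\qquad\Theta=2^{\eta^{-7}},\qquad M=\eta^{-3}\Theta,\qquad H=\Theta^4 .
\]
Since $\eta$ is small, $\Theta$ exceeds each fixed power of $1/\eta$ that occurs below. Let $\pi_j\le1$ be the least integer power of $2$ that is at least $r_j$. Then $\pi_j=1$ outside $A$, and Lemma~\ref{lem:ref}(a) gives $\pi\cdot z\le5/\eta$ for feasible $z$.

For $k\in[Q]$, \emph{tranche} $k$ of booth $j$ is the interval on which the right derivative of $g_j$ satisfies $(k-1)\eta^2\pi_j\le g_j'<k\eta^2\pi_j$. Its \emph{capacity} $b_{jk}$ is the minimum of its length and $1$. The tranches cover an interval $[0,\bar b_j)$, possibly empty or unbounded, and $g_j'\ge\eta^{-4}\pi_j$ beyond it. For $x\in\R_+^Q$, write
\[
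|x|=\sum_kx_k,\qquad c(x)=\eta^2\sum_kkx_k,\qquad\text{so that }|x|\le\eta^{-2}c(x).
\]
As $g_j'$ is nondecreasing, every $x$ with $0\le x_k\le b_{jk}$ satisfies
\begin{equation}\label{eq:up}
g_j(|x|)\le\pi_jc(x).
\end{equation}
Conversely, if $z_j\le\min(1,\bar b_j)$, filling the tranches in order gives such an $x$ with
\begin{equation}\label{eq:down}
|x|=z_j,\qquad\pi_jc(x)\le g_j(z_j)+\eta^2\pi_jz_j .
\end{equation}

Each tranche has a kind and a rounded capacity $\beta_{jk}\le b_{jk}$.
\begin{itemize}
\item It is \emph{tiny} if $b_{jk}<\eta^9\tau$. Then $\beta_{jk}=0$.
\item It is \emph{medium} if $H\tau\le b_{jk}\le\delta$. Then $\beta_{jk}=H\tau$.
\item Otherwise it is \emph{regular}, and $\beta_{jk}$ is $b_{jk}$ rounded down to an integer power of $1-\eta$.
\end{itemize}
A booth is \emph{heavy} if $\pi_j\ge1/H$, and \emph{light} otherwise. Two booths are in the same \emph{class} if they agree on membership in $A$, agree on the kind and rounded capacity of every tranche, and are either both light or both heavy with the same $\pi_j$. Regular capacities lie in $[\eta^9\tau,H\tau)\cup(\delta,1]$, so they have $O(\eta^{-8})$ rounded values. The number of classes is thus at most $\eta^{-O(Q)}\le\Theta$.

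For a class $t$, write $\beta_{tk}$ for its rounded capacities and $\Pi_t=\pi(t)$ for its total weight. The class and its booths are \emph{frozen} if $\Pi_t<\Pi_0:=\eta/(\Theta\tau)$, and \emph{live} otherwise. The set $B_0$ of frozen booths satisfies
\begin{equation}\label{eq:frozen}
\pi(B_0)\le\eta/\tau .
\end{equation}
The \emph{count vector} of $R$ is $m=(|R\cap t|)_t$. We call it admissible if $R$ is. In that case $m_t\le N=M\Pi_0$ for $t\subset A$, and $m_t\le|t|=\Pi_t$ for $t\subset A^c$. Hence
\begin{equation}\label{eq:dens}
m_t\le M\max(\Pi_t,\Pi_0).
\end{equation}

\subsection{The reduced game}

For a live class $t$, let $\gamma_{tk}=\delta\beta_{tk}$ if $\beta_{tk}>\delta$, and $\gamma_{tk}=\beta_{tk}$ otherwise. Thus $\gamma_{tk}\le\delta$. A \emph{pattern} for $t$ is a vector $a\in\R_+^Q$ in which each $a_k$ is an integer multiple of $\gamma_{tk}$ and $a_k\le\beta_{tk}-\gamma_{tk}$. A class has at most $\delta^{-Q}\le\Theta$ patterns. A nonzero pattern satisfies $\delta^2\le|a|\le Q$.

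\begin{definition}
A \emph{template} $\omega$ consists of a \emph{pool} $y\in\R_+^Q$ and, for each live class $t$, a \emph{base} $f_t\in\R_+^Q$ and a distribution $\nu_t$ on patterns, subject to these conditions.
\begin{enumerate}
\item $y_k$ is at most the total capacity of the tiny $k$th tranches of the live booths outside $A$.
\item $f_{tk}\le\gamma_{tk}$.
\item If $t$ is heavy, then $|t|\nu_t(a)$ is an integer for every $a$.
\item $c(y)+\sum_t\Pi_t\,\E_{a\sim\nu_t}c(f_t+a)\le1$.
\end{enumerate}
It is a \emph{grid template} if the numbers $y_k$, $\Pi_tf_{tk}$ and $\Pi_t\nu_t(a)$, for $a\ne0$, are all integer multiples of $1/H$.
\end{definition}

With $e_t=\E_{a\sim\nu_t}|f_t+a|$, the last condition gives
\begin{equation}\label{eq:mass}
|y|+\sum_{t\text{ live}}\Pi_te_t\le\eta^{-2}.
\end{equation}
A grid template is therefore determined by at most $3\Theta^2$ multiples of $1/H$, each at most $\eta^{-2}\delta^{-2}$. The \emph{reduced payoff} against an admissible count vector $m$ is
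\[
\Psi(\omega,m)=\E\,F\Big(|y|+\tau\sum_{t\text{ frozen}}m_t+\sum_{t\text{ live}}\sum_{i=1}^{m_t}|f_t+a_{t,i}|\Big).
\]
For light $t$, the $a_{t,i}$ are independent draws from $\nu_t$. For heavy $t$, they are drawn without replacement from a list containing $|t|\nu_t(a)$ copies of each $a$. Different classes are independent.

The following lemma turns templates into strategies for $P_1$.

\begin{lemma}\label{lem:lift}
For every template $\omega$, one can sample a feasible vector $z$ with the following properties. If $R$ is not admissible, then $z(R)\ge1$. If $R$ is admissible with count vector $m$, then $\E F(z(R))\ge\Psi(\omega,m)-7\eta$.
\end{lemma}

For an admissible $m$, define a random set $R_m$ independently across classes. In a heavy or frozen class, take a uniform $m_t$-subset. In a live light class, draw booths independently with probabilities $\pi_j/\Pi_t$ until $m_t$ distinct booths have appeared. By \eqref{eq:dens}, a draw repeats an earlier one with conditional probability at most $m_t/(H\Pi_t)\le M/H\le1/2$. So the number $\kappa_t$ of draws satisfies
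\begin{equation}\label{eq:draws}
\E\kappa_t\le(1+2M/H)\,m_t\le2m_t .
\end{equation}

\begin{lemma}\label{lem:proj}
Let $z$ be feasible, with $z_j\le\min(1,\bar b_j)$ for all $j$. Let $\tilde z$ equal $z$ on the live booths and $\tau$ on the frozen ones. There is a grid template $\omega$ such that $\E F(\tilde z(R_m))\le\Psi(\omega,m)+9\eta$ for every admissible $m$.
\end{lemma}

Lemma~\ref{lem:proj} does not control what $P_1$ actually stuffs at frozen booths or beyond $\bar b_j$. The reserved inspectors deal with both. Given a distribution $q_0$ on admissible count vectors, let $B_1$ be the union of the live classes with $\E_{q_0}m_t>\eta^{-3}\Pi_t$, and let $B=B_0\cup B_1$. The \emph{repair} of $q_0$ is the following strategy for $P_A$.

\begin{quote}
Draw $m\sim q_0$ and $R=R_m$, and let $h=|R\cap B|$. If $h\tau\ge1$, play $R$. Otherwise play $(R\setminus B)\cup R^+$, where $R^+$ is a random $h$-subset of $R^c$ that contains each $j\in R^c$ with probability $hr_j/r(R^c)$.
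\end{quote}

By \eqref{eq:ref}, $r(R^c)\ge1/(\eta\tau)$. So these probabilities are at most $\eta r_j\le1$, and they sum to $h$. Lemma~\ref{lem:round} below, with unit weights, samples such a set.

\begin{lemma}\label{lem:repair}
Suppose that $\E_{q_0}\Psi(\omega,m)\le v_1$ for every grid template $\omega$. Then the repair of $q_0$ holds every feasible $z$ to a payoff of at most $v_1+14\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide the admissible count vectors into cells according to the integers $\lfloor m_t/(\eta^3\max(\Pi_t,\Pi_0))\rfloor$. By \eqref{eq:dens}, there are at most $(M\eta^{-3}+1)^\Theta$ cells. If $m$ and $m'$ lie in the same cell, couple their draws by using one sequence in each class. Then \eqref{eq:mass} gives
\begin{equation}\label{eq:cell}
|\Psi(\omega,m)-\Psi(\omega,m')|\le\eta^3\sum_{t\text{ live}}\Pi_te_t+\eta^3\Theta\Pi_0\tau\le2\eta .
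\end{equation}
Pick one representative from each nonempty cell. To find it, note that the cell and the bounds $0\le m_t\le|t|$ confine each $m_t$ to an integer interval. The sums over the classes inside and outside $A$ then range over two integer intervals. We need these sums to add up to $n$, with the first at most $N$.

Form the matrix $\Psi$ with the grid templates as rows and the representatives as columns. It has $2^{2^{\poly(1/\eta)}}$ entries. The argument of $F$ in an entry is at least $1$ once $\delta^{-2}$ nonzero patterns have been drawn. There are at most $(\Theta^2+1)^{\delta^{-2}}$ smaller multisets of pairs (class, nonzero pattern), and the probability of each is a product of multinomial and hypergeometric terms. So the matrix can be computed within the stated time.

Subtract $F(0)$ from the entries, round them down to multiples of $\eta$, and solve the matrix game by linear programming. This gives a number $v_0$, a row strategy that guarantees at least $v_0$ in $\Psi$, and a column strategy $q_0$ that concedes at most $v_0+\eta$.

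$P_1$ draws a template from the row strategy and applies Lemma~\ref{lem:lift}. By \eqref{eq:cell}, this guarantees $v_0-9\eta$ against admissible sets. It earns the maximal payoff against all other sets. $P_A$ plays the repair of $q_0$, which concedes at most $v_0+15\eta$ by Lemma~\ref{lem:repair}. The gap is at most $24\eta$, as required. The same two bounds locate the value.
\end{proof}

\section{Parliamentary Model}\label{sec:parl}

Assume that the $X_j$ are independent, and scale the weights so that $\max_jw_j=1$. Put
\[
p_j(x)=\Prb(X_j+x>0),\qquad u_j(x)=w_j\big(p_j(x)-p_j(0)\big)\in[0,1].
\]
Here the costs need not be convex. We assume that the levels available at booth $j$ form a compact subset of $\R_+$ containing $0$, on which $p_j$ and $g_j$ are continuous and $0\le g_j\le G$, with $g_j(0)=0$. This covers arbitrary finite lists of levels, and also the Gaussian model of \cite{SNMM}. Define
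\[
s^2=\sum_jw_j^2p_j(0)(1-p_j(0)),\qquad D=\frac W2-\sum_jw_jp_j(0),\qquad d=\frac{\max(D,0)}s,
\]
where we assume $s>0$.

The idea of passing to expected seats is from \cite{SNMM}. We convexify that game and round its solution. Let $C_j\subset\R^2$ be the convex hull of the points $(u_j(x),g_j(x))$, and let
\begin{equation}\label{eq:seats}
U=\max\Big\{\min_R\bar u(R)\ :\ (\bar u_j,\bar c_j)\in C_j\text{ for all }j,\ \ \sum_j\bar c_j\le G\Big\}.
\end{equation}
By the minimax theorem, there is $r^*\in[0,1]^J$ with $\sum_jr_j^*=n$ such that $r^*\cdot\bar u\le U$ for every $\bar u$ allowed in \eqref{eq:seats}. For finite lists, both solutions come from a linear program of polynomial size and its dual, since $\min_R\bar u(R)=\max_\lambda\big(n\lambda-\sum_j(\lambda-\bar u_j)^+\big)$.

We use the following form of pivotal sampling, also called dependent rounding \cite{DT,Sri}. Its short proof is recalled in the Appendix.

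\begin{lemma}\label{lem:round}
Let $\alpha\in[0,1]^J$ and let $\lambda_1,\dots,\lambda_J>0$. One can sample, in polynomial time, a vector $Y\in[0,1]^J$ with at most one fractional coordinate such that $\lambda\cdot Y=\lambda\cdot\alpha$, $\E Y=\alpha$, and $\Var(b\cdot Y)\le b\cdot\alpha$ for every $b\in[0,1]^J$.
\end{lemma}

The strategy $q$ of $P_A$ applies the lemma to $r^*$ with unit weights. Since $n$ is an integer, the result is the indicator of an $n$-set $R$.

For $P_1$, take a maximizer in \eqref{eq:seats} with each point on the lower boundary of $C_j$. That point is a mixture of two levels $x_j^0,x_j^1$, where $u_j(x_j^1)\ge u_j(x_j^0)$ and $x_j^1$ has probability $\alpha_j$. Put $\lambda_j=g_j(x_j^1)-g_j(x_j^0)$. At booths with $\lambda_j\le0$, set $Y_j=1$. Apply Lemma~\ref{lem:round} to the other booths. The strategy $\mu$ plays $x_j^1$ if $Y_j=1$ and $x_j^0$ otherwise. It always respects the budget.

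\begin{theorem}[\textbf{Parliamentary Equilibrium}]\label{thm:parl}
There is an absolute constant $C$ such that, under the assumptions of this section, $(\mu,q)$ is a $C(1+d)/s$-Nash equilibrium and
\[
\Big|v-\Phi\Big(\frac{U-D}s\Big)\Big|\le\frac{C(1+d)}s .
\]
\end{theorem}

The proof is in the Appendix. It uses the Berry--Esseen theorem, as do the one-player results of \cite{DDDMS,Chen}. Chebyshev's inequality gives $d\le\phi(0)^{-1/2}$. So the error is $O(J^{-1/2})$ if the weights are equal, $\phi(0)$ is bounded below, and a constant fraction of the $p_j(0)$ are bounded away from $0$ and $1$. This bound is uniform in the costs, the budget and $K$.

\section{A Numerical Example}

Two booths already separate the two payoffs. Let $J=2$, $K=1$, $g_1(x)=g_2(x)=x^2$ and $G=2$. Let $X$ be normal with mean $-1.2$ and standard deviation $0.1$. The vote-count solution is $z^*=(1,1)$, which wins with probability $\Phi(-2)<0.023$. Stuffing $\sqrt2$ votes at one uniformly chosen booth wins with probability at least $\frac12\Phi(2.14)>0.49$. Every feasible vector has a coordinate at most $1$, so uniform inspection concedes at most $\frac12(1+\Phi(-2))<0.52$. Thus $0.49<v<0.52$.

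\section{Discussion and Conclusion}

We have studied the Ballot Stuffing Game with the probability of victory as the payoff. Under a Lipschitz condition, the plebiscite has an approximation scheme for all convex costs, although its exact value is \#P-hard. For parliamentary elections with independent seats, rounding the convexified expected-seat equilibrium is nearly optimal when $(1+d)/s$ is small.

Several questions remain. The constants in Theorem~\ref{thm:main} are far too large for practical use, and Theorem~\ref{thm:hard} does not exclude a running time polynomial in $J$ and $\Lambda$. We do not know whether the slack in Corollary~\ref{cor}(b) can be removed. Theorem~\ref{thm:parl} says nothing when a few seats carry most of the uncertainty, or when the deficit is of order $s^2$. The three-player game proposed in \cite{SNMM} is not addressed here.

\appendix
\section{Technical Appendix}

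\subsection{Proof of Proposition~\ref{prop:env}}

The function $\widehat F$ is concave and bounded below on $\R_+$, so it is nondecreasing. By Jensen's inequality and \eqref{eq:source}, $\E_{q^*}F(z(R))\le\widehat F(U^*)$ for every feasible $z$. Since $z^*$ guarantees $F(U^*)$, the first two claims follow.

For the converse, $\widehat F(U)$ is the supremum of $\E F(Y)$ over finitely supported $Y\ge0$ with mean $U$. Move a little mass to $0$ and make the probabilities rational. This gives $x_1,\dots,x_J\ge0$, with $J\ge2$ and average less than $U$, for which the average of the $F(x_j)$ is arbitrarily close to $\widehat F(U)$. Take $K=J-1$, $g_j(x)=x^{1+\gamma}$ and $G=JU^{1+\gamma}$. Then $U^*=\max_z\min_jz_j=U$. For small $\gamma>0$, the vector $(x_j)$ is feasible. A uniformly random permutation of it earns the average of the $F(x_j)$ against every $R$. \qed

\subsection{Proof of Lemma~\ref{lem:ref}}

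Let $z_j^0$ be the largest $x\in[0,\tau]$ with $g_j(x)\le r_jx/2$, and put $\zeta=r\cdot z^0$. The cost of $z^0$ is at most $\zeta/2$. We have $z_j^0=\tau$ on $A$ and $r_j=1$ outside $A$. So every $n$-set $R$ satisfies
\[
z^0(R)\ge n\tau-\sum_j(\tau-z_j^0)=n\tau-\sum_jr_j(\tau-z_j^0)=\zeta-1/\eta .
\]
If $\zeta\ge2/\eta$, then $z=2z^0/\zeta$ is feasible by convexity, and $z(R)\ge1$ for every $R$.

Suppose that $\zeta<2/\eta$. For $x>z_j^0$ we have $r_jx\le2g_j(x)$. This follows from the definition of $z_j^0$ if $x\le\tau$, and from \eqref{eq:ref} otherwise. Hence $r_jx\le2g_j(x)+r_jz_j^0$ for all $x\ge0$, and summing gives (a).

Next, $\tau r(A)\le\zeta<2/\eta$. So $\eta\tau\one_A$ costs at most $\eta\tau r(A)/2\le1$, which is (b).

Finally, $r(A)\le2\eta N$ and $|A^c|=n+\eta N-r(A)$, so $n-\eta N\le|A^c|\le n+\eta N$. An $n$-set containing as many booths of $A^c$ as possible is therefore admissible. Every admissible $R$ has $|A^c\setminus R|\le n+\eta N-(n-N)\le2N$. \qed

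\subsection{Proof of Lemma~\ref{lem:lift}}

We first build a random vector $z'$. Give each booth of a live light class $t$ an independent pattern from $\nu_t$. In a live heavy class, assign the list of patterns in uniformly random order. A booth of class $t$ with pattern $a$ receives $f_{tk}+a_k\le\beta_{tk}$ votes in tranche $k$. This leaves the tiny tranches empty. Distribute $y_k$ in a fixed way among the tiny $k$th tranches of the live booths outside $A$. Put $\tau$ votes at each frozen booth in $A$, and none at the other frozen booths.

Let $x_j$ be the vector of tranche amounts at a live booth $j$. By \eqref{eq:up}, the live booths cost at most $\sum_j\pi_jc(x_j)$. This sum has mean at most $1$, by the definition of a template. The heavy booths contribute a deterministic total. The light booths contribute independent nonnegative terms, each at most $Q\eta^{-4}/H\le\eta^3$. So the variance is at most $\eta^3$, and the sum exceeds $1+\eta$ with probability at most $\eta$. In that event, reset $z'$ to $0$. By \eqref{eq:ref} and \eqref{eq:frozen}, the frozen booths cost at most $\eta/2$. Thus $z'$ always costs at most $1+2\eta$.

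Play
\[
z=(1-3\eta)z'+\eta\,(\eta\tau\one_A).
\]
By convexity and Lemma~\ref{lem:ref}(b), its cost is at most $(1-3\eta)(1+2\eta)+\eta\le1$. If $R$ is not admissible, then $z(R)\ge\eta^2\tau N=1$.

Let $R$ be admissible with count vector $m$. Before the reset, the patterns on $R$ have exactly the law used in $\Psi(\omega,m)$. The total $z'(R)$ can fall short of the argument of $F$ in $\Psi$ in two ways. The pool votes outside $R$ amount to at most $2NQ\eta^9\tau=2\eta$, by Lemma~\ref{lem:ref}(c). The frozen booths outside $A$ number at most $\eta/\tau$, by \eqref{eq:frozen}, and so account for at most $\eta$. The reset loses at most $\eta$ in expectation. The factor $1-3\eta$ loses at most $3\eta$, by \eqref{eq:scale}. The total loss is at most $7\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:proj}}

\emph{Construction of a template.} At each live booth, fill the tranches in order up to $z_j$ and multiply the amounts by $1-5\eta$. Call the result $x_j\in\R_+^Q$. By \eqref{eq:down} and $\pi\cdot z\le5/\eta$,
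\begin{equation}\label{eq:bill}
\sum_{j\text{ live}}\pi_jc(x_j)\le(1-5\eta)(1+5\eta)\le1 .
\end{equation}
Let $y_k$ be the sum of the $x_{jk}$ over the live booths outside $A$ whose $k$th tranche is tiny.

For $j$ in a live class $t$, write the non-tiny part of $x_j$ as $a_j+\rho_j$, where $a_j$ is a pattern, as follows. In a regular tranche, $x_{jk}\le(1-\eta)b_{jk}\le\beta_{tk}$, so we can arrange that $0\le\rho_{jk}\le\gamma_{tk}$. In a medium tranche, take $a_{jk}=0$ and $\rho_{jk}=x_{jk}\le\delta$. In all cases $|\rho_j|\le Q\delta=\eta^2$.

Let $\nu_t$ be the law of $a_j$, and $f_t$ the mean of $\rho_j$, when $j\in t$ is drawn with probability $\pi_j/\Pi_t$. In a medium tranche, \eqref{eq:bill} gives
\[
f_{tk}\le\frac{\eta^{-2}}{\Pi_0}=M\tau\le H\tau=\gamma_{tk}.
\]
In the other tranches, $f_{tk}\le\gamma_{tk}$ is immediate. In a heavy class the draw is uniform, so $|t|\nu_t$ is integer valued. The budget condition follows from \eqref{eq:bill}. We have thus defined a template $\omega'$, which does not depend on $m$.

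\emph{Comparison of payoffs.} Fix an admissible $m$. We pass from $\E F(\tilde z(R_m))$ to a reduced payoff in five steps, and bound the decrease in each.

\begin{enumerate}
\item Replace $z_j$ by $|x_j|$ at the live booths. By \eqref{eq:scale}, the decrease is at most $5\eta$.

\item Replace the votes in the tiny tranches of the live booths of $R_m$ by $|y|$. Those outside $A$ total at most $|y|$, and those in $A$ total at most $NQ\eta^9\tau=\eta$. The decrease is at most $\eta$.

\item In each live light class, replace the sum of $|a_j+\rho_j|$ over $R_m\cap t$ by the sum over the first $m_t$ draws, counted with repetition. The first sum is at most the sum over all $\kappa_t$ draws. By Wald's identity, the draws after the first $m_t$ contribute $(\E\kappa_t-m_t)e_t$ in expectation. By \eqref{eq:draws}, \eqref{eq:dens} and \eqref{eq:mass}, the decrease is at most
\[
\frac{2M}H\sum_{t\text{ live}}m_te_t\le\frac{2M^2}{H\eta^2}\le\eta .
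\]
The patterns now have the law used in $\Psi(\omega',m)$.

\item Let $Z$ be the sum of $|\rho_j|$ over the $m_t$ sampled booths of all live classes. Replace $Z$ by its mean $\sum_tm_t|f_t|$. Sampling without replacement has no larger variance than sampling with replacement, so $\Var Z\le\eta^2\,\E Z$. If $\E Z\ge1$, the new payoff is maximal. Otherwise the decrease is at most $\E|Z-\E Z|\le\eta$. We have reached $\Psi(\omega',m)$.

\item Round the numbers $y_k$, $\Pi_tf_{tk}$ and $\Pi_t\nu_t(a)$, for $a\ne0$, down to multiples of $1/H$. Give the removed probability to the zero pattern. In a heavy class $\nu_t$ is unchanged, because $\pi_j$ is a multiple of $1/H$. The result is a grid template $\omega$, independent of $m$. By \eqref{eq:dens}, each of the at most $3\Theta^2$ roundings lowers the expected argument of $F$ by at most $MQ/H$, under the natural monotone coupling. The decrease is at most $3\Theta^2MQ/H\le\eta$.
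\end{enumerate}
The decreases sum to at most $9\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:repair}}

A class outside $A$ has $m_t\le\Pi_t$, so $B_1\subset A$. Admissibility then gives $\pi(B_1)\le\eta^3N=\eta/\tau$. Let $R$ be the set before the repair, and $R'$ the set that is played. If $j\notin B$ lies in class $t$, then
\begin{equation}\label{eq:marg}
\Prb(j\in R)\le2\,\E_{q_0}[m_t]\,\frac{\pi_j}{\Pi_t}\le2\eta^{-3}\pi_j .
\end{equation}
For a heavy class this is immediate. For a light class it follows from \eqref{eq:draws} and Wald's identity, applied to the number of times that $j$ is drawn.

Fix a feasible $z$. Let $\hat z_j=\tau$ for $j\in B$, and $\hat z_j=\min(z_j,\bar b_j)$ otherwise. Put $R^+=\emptyset$ when $h\tau\ge1$. We claim that
\begin{equation}\label{eq:rep}
F(z(R'))\le F(\hat z(R))+\sum_{j\in R\setminus B}(z_j-\bar b_j)^++\sum_{j\in R^+}(z_j-\tau)^+ .
\end{equation}
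If $h\tau\ge1$, then $F(\hat z(R))$ is maximal and the claim holds. Otherwise it follows from the Lipschitz property, because $\sum_{j\in R^+}\min(z_j,\tau)\le h\tau=\hat z(R\cap B)$.

We have $g_j(z_j)\ge\eta^{-4}\pi_j(z_j-\bar b_j)^+$. With \eqref{eq:marg}, this bounds the mean of the first sum in \eqref{eq:rep} by $2\eta$. We also have $\Prb(j\in R^+)\le\eta r_j$, and $r_j(z_j-\tau)^+\le2g_j(z_j)$ by \eqref{eq:ref}. So the mean of the second sum is at most $2\eta$ as well.

Let $z'_j=(1-\eta)\min(\hat z_j,1)$ at the live booths, and $z'_j=0$ at the frozen ones. The cost of $z'$ is at most
\[
(1-\eta)\big(1+\tau r(B_1)/2\big)\le(1-\eta)(1+\eta/2)\le1 .
\]
For $j\in B_1\subset A$, we have $\eta^{-4}\pi_j(\tau-\bar b_j)^+\le g_j(\tau)\le\pi_j\tau/2$, and so $\bar b_j\ge(1-\eta)\tau$. Therefore $z'_j\le\min(1,\bar b_j)$ for all $j$. Lemma~\ref{lem:proj} applies to $z'$ and gives a grid template $\omega$. The associated vector $\tilde z'$ is at least $(1-\eta)\min(\hat z,1)$ in every coordinate. By \eqref{eq:scale},
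\[
\E F(\hat z(R))\le\E F(\tilde z'(R))+\eta\le\E_{q_0}\Psi(\omega,m)+10\eta\le v_1+10\eta .
\]
Together with \eqref{eq:rep}, this proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

For positive integers $a_1,\dots,a_\ell$ and independent uniform signs $\xi_j$, let $\mathcal K(a)=\E|\sum_j\xi_ja_j|$. This Khintchine constant is known to be \#P-hard to compute \cite{GNR}. Indeed,
\[
\mathcal K(a_1,\dots,a_\ell,1)-\mathcal K(a_1,\dots,a_\ell)=\Prb\Big(\sum_j\xi_ja_j=0\Big),
\]
so two evaluations count the solutions of a \textsc{Partition} instance.

Put $S=\sum_{j\le\ell}a_j$, and set $a_j=0$ for $\ell<j\le2\ell$. Take booths $0,1,\dots,2\ell$, with $K=\ell$, $G=2S$ and
\[
g_0(x)=2x,\qquad g_j(x)=(x-2S+a_j)^++(x-2S-a_j)^+\quad(1\le j\le2\ell).
\]
Let $U_0=2\ell S+S/2$, and let $X$ be uniform on $[-2U_0,-U_0]$. Then $F(x)=\min(1,(x-U_0)^+/U_0)$, so we may take $L=1/U_0$ and $T=2U_0$. We show that $v=\mathcal K(a)/(4U_0)$. For a set $R$ and $1\le j\le\ell$, put $\chi_j=1$ if $j\in R$ and $\chi_j=-1$ otherwise.

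Let $P_1$ play $z_j=2S+\xi_ja_j$ for $j\ge1$, and $z_0=\frac12(S-\sum_j\xi_ja_j)$. This costs exactly $2S$. Since $z_0\le S\le z_j$ for all $j\ge1$, some best response $R$ contains booth $0$. For such an $R$,
\[
z(R)=U_0+\frac12\sum_{j=1}^{\ell}\chi_j\xi_ja_j\le2U_0 .
\]
By symmetry of the signs, the expected payoff is $\mathcal K(a)/(4U_0)$.

Now let $P_A$ inspect one booth from each pair $\{j,\ell+j\}$, uniformly and independently. Consider a feasible $z$. Raising each $z_j$, $j\ge1$, to at least $2S-a_j$ is free. Votes above $2S+a_j$ can be moved at the same cost to booth $0$, which is never inspected. Neither change lowers the payoff. So we may assume that $z_j=2S+x_j$ with $|x_j|\le a_j$ for $j\ge1$. The budget gives $z_0\le\frac12(S-\sum_jx_j)$, and hence $z(R)\le U_0+\frac12\sum_{j\le\ell}\chi_jx_j$. The $\chi_j$ are independent uniform signs, so the payoff is at most $\E|\sum_j\chi_jx_j|/(4U_0)$. This is a convex function of $x$, and it equals $\mathcal K(a)/(4U_0)$ at every vertex of the box $|x_j|\le a_j$. \qed

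\subsection{Proof of Lemma~\ref{lem:round}}

Start from $Y=\alpha$. While two coordinates $i,j$ are fractional, replace $(Y_i,Y_j)$ by $(Y_i+\theta/\lambda_i,\,Y_j-\theta/\lambda_j)$. Here $\theta$ is either the largest or the smallest value that keeps both coordinates in $[0,1]$, chosen at random so that its mean is $0$. Each step makes at least one more coordinate integral, and preserves $\lambda\cdot Y$ and $\E Y$. It does not increase $\E Y_kY_l$ for any $k\ne l$. So the final coordinates have nonpositive covariances, and $\Var(b\cdot Y)\le\sum_jb_j^2\,\E Y_j^2\le b\cdot\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:parl}}

Put $\Delta=(1+d)/s$ and $\Gamma(t)=\Phi((t-D)/s)$. We may assume that $\Delta\le1/4$, since otherwise the theorem is trivial for $C\ge4$. All implied constants are absolute.

\emph{Step 1: for pure strategies, $\phi(z,R)=\Gamma(t)+O(\Delta)$, where $t=\sum_{j\in R}u_j(z_j)$.}

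The seat total has mean $W/2+x$, where $x=t-D$. Its variance $V$ satisfies $|V-s^2|\le t$, because $p(1-p)$ is $1$-Lipschitz and $w_j^2\le w_j$. Also $t\le|x|+ds$.

Suppose that $t\le s^2/2$. We use the Berry--Esseen theorem in the following form. For a sum of independent variables, each within $1$ of its mean, with total variance $V$, the distribution function is within $1/\sqrt V$ of the normal one with the same mean and variance. Thus $\phi(z,R)=\Phi(x/\sqrt V)+O(1/s)$. Differentiating with respect to the variance on $[s^2/2,3s^2/2]$ gives
\[
\big|\Phi(x/\sqrt V)-\Phi(x/s)\big|=O\Big((|x|+ds)\,\frac{|x|}{s^3}\,e^{-x^2/(3s^2)}\Big)=O(\Delta).
\]
Suppose instead that $t>s^2/2$. Then $D\le ds\le s^2/4\le t/2$, so $x\ge t/2$. Both $V$ and $s^2$ are at most $3t$. By Chebyshev's inequality, both $\phi(z,R)$ and $\Gamma(t)$ are within $12/t\le24/s^2$ of $1$.

\emph{Step 2: if $Z$ has mean $\bar Z$ and $\Var Z\le\bar Z$, then $\E\Gamma(Z)=\Gamma(\bar Z)+O(\Delta)$.}

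Let $\ell=\max(s,|\bar Z-D|)$, so that $\bar Z\le(1+d)\ell$. For $i=1,2$, the $i$th derivative of $\Gamma$ at $t$ is $O(\max(s,|t-D|)^{-i})$. Hence, for all $t$,
\[
\big|\Gamma(t)-\Gamma(\bar Z)-\Gamma'(\bar Z)(t-\bar Z)\big|=O\big((t-\bar Z)^2/\ell^2\big).
\]
For $|t-\bar Z|\le\ell/2$, this is Taylor's theorem. For other $t$, it follows from $0\le\Gamma\le1$ and $\Gamma'(\bar Z)=O(1/\ell)$. Taking expectations gives an error of $O(\bar Z/\ell^2)=O(\Delta)$.

\emph{Step 3: the two guarantees.}

Fix a feasible $z$, draw $R\sim q$, and let $Z=\sum_{j\in R}u_j(z_j)$. Then $\E Z\le U$ by the choice of $r^*$, and $\Var Z\le\E Z$ by Lemma~\ref{lem:round}. Steps 1 and 2 give $\E_q\phi(z,R)\le\Gamma(U)+O(\Delta)$.

Now fix $R$, draw $z\sim\mu$, and let
\[
Z=\sum_{j\in R}\Big(u_j(x_j^0)+Y_j\big(u_j(x_j^1)-u_j(x_j^0)\big)\Big).
\]
Then $\E Z\ge U$ by \eqref{eq:seats}, and $\Var Z\le\E Z$ by Lemma~\ref{lem:round}. At most one $Y_j$ is fractional, so $\sum_{j\in R}u_j(z_j)\ge Z-1$. Since $\Gamma$ is $1/s$-Lipschitz, Steps 1 and 2 give $\E_\mu\phi(z,R)\ge\Gamma(U)-O(\Delta)$. The two guarantees prove both assertions. \qed

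\end{document}
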